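# One Bit per Teacher: The Limits of Near-Deterministic Corrective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In corrective reinforcement learning (RL), a student minimizes its expected cost while staying within a KL budget of a teacher. Because optimal students randomize, Nazari et al. (2019) also fix the student's entropy at a small level. We determine how small this level can be, for Markov students in a known, tabular, finite-horizon environment. Fix the number $m$ of teachers and the entropy $h$, in bits per episode, and use reverse-KL budgets. If $h\ge m$, the problem can be solved to any accuracy in polynomial time. If $m-1<h<m$, the best polynomial-time approximation factor is exactly $(1-q)/q$ unless P = NP, where $q<1/2$ has binary entropy $h-m+1$. If $h=m-1$, every constant factor is NP-hard, and if $h<m-1$, so is feasibility. The student-sampled forward KL of their practical algorithm, without clipping, has no such threshold. With one teacher and any fixed $h>0$, approximation within $H^{1-\varepsilon}$ is NP-hard, where $H$ is the horizon.

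## 1 Introduction

We ask how close to deterministic a corrective RL student can be made at a polynomial computational cost. There are two reasons to ask. First, the framework of Nazari, Jahani, Snyder and Takáč [1] is meant for operators who want a predictable amendment to an existing procedure. Second, its KL constraint works against that aim, because it favors randomization.

For example, a maintenance planner may accept a schedule that differs slightly from the current one, yet reject a schedule that tosses a coin before every inspection. The practical algorithm of [1] therefore holds the student's entropy at a small target. The convergence theorem of [1] does not cover this constraint, which makes the problem nonconvex even in terms of occupancy measures.

The contributions are the following. *i*) For reverse-KL budgets, we give a rounding algorithm that loses nothing when the student has one bit of entropy per teacher, and loses an explicit factor within the last bit. *ii*) We prove that this factor is optimal unless P = NP, and that feasibility is NP-hard below the last bit. Together these classify every fixed number of teachers and every fixed entropy level. *iii*) For the student-sampled forward KL, we prove that no fixed amount of entropy permits a constant-factor approximation unless P = NP. All three results concern Markov students, the class used in [1], and treat the KL budgets as part of the input.

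## 2 Problem Definition

We consider a finite Markov decision process (MDP) with initial state $x_0$, transition kernel $P$ and costs $C(x,a)\ge0$. Episodes have $H$ steps, and the states are divided into layers $0,\dots,H-1$ according to time. A discount factor can thus be absorbed into the costs. The MDP and the Markov teachers $\pi_1,\dots,\pi_m$ are given as tables of rational numbers. A student is any Markov policy $\pi(a|x)$.

Let $d(x,a)$ be the probability that the student visits $x$ and takes $a$, and let $d(x)=\sum_a d(x,a)\le1$. The expected cost is $V=\sum_{x,a}d(x,a)C(x,a)$.

### 2.1 Distance and Entropy Measures

Logarithms are in base 2. The student's entropy per episode and its cross-entropy with teacher $j$ are

$$\mathrm{ent}=-\sum_{x,a}d(x,a)\log\pi(a|x),\qquad \mathrm{CE}_j=-\sum_{x,a}d(x,a)\log\pi_j(a|x).$$

By the chain rule, the reverse KL divergence between trajectory laws is

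$$D_j:=D_{KL}(\mathbb P_\pi\,\|\,\mathbb P_{\pi_j})=\mathrm{CE}_j-\mathrm{ent}.\tag{1}$$

The practical algorithm of [1] instead sums the forward KL along the student's trajectories:

$$F:=\sum_x d(x)\,D_{KL}\big(\pi_1(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$

Let $b(y)=-y\log y-(1-y)\log(1-y)$, and let $q:[0,1]\to[0,1/2]$ be the inverse of $b$ on $[0,1/2]$. Define

$$R(0)=\infty,\qquad R(s)=\frac{1-q(s)}{q(s)}\quad(0<s<1),\qquad R(s)=1\quad(s\ge1).$$

For instance, $R(0.9)\approx2.2$ and $R(0.5)\approx8.1$.

### 2.2 Optimization Problems

We study

$$\min_\pi V\quad\text{s.t.}\quad D_j\le\delta_j\ \ (j=1,\dots,m),\quad \mathrm{ent}=h,\tag{ENT-R}$$

$$\min_\pi V\quad\text{s.t.}\quad F\le\delta,\quad \mathrm{ent}=h.\tag{ENT-F}$$

Problem (ENT-R) adds the entropy constraint of [1] to that paper's main formulation. It also allows several teachers, an extension proposed there. Problem (ENT-F) is the target of their practical algorithm when percentile clipping is switched off. That algorithm divides entropy and divergence by the episode length, which here only rescales $h$ and $\delta$.

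We write OPT for the optimal value, with $\mathrm{OPT}=\infty$ if the problem is infeasible. A policy is *$\xi$-feasible* if it violates each constraint by at most $\xi$. All our results also hold with $\mathrm{ent}\le h$ in place of $\mathrm{ent}=h$.

### 2.3 Convex Relaxation of (ENT-R)

A feasible student never uses an action to which some teacher gives probability zero. We delete these actions, and then recursively delete states without actions and actions that can lead to such states. The occupancy measures of the remaining policies form the polytope

$$\mathcal D=\Big\{d\ge0:\ \sum_a d(x,a)=\mathbb 1[x=x_0]+\sum_{x',a'}P(x|x',a')\,d(x',a')\ \text{ for all }x\Big\}.$$

Each $d\in\mathcal D$ is realized by $\pi(a|x)=d(x,a)/d(x)$ [2]. On $\mathcal D$, the functions $V$ and $\mathrm{CE}_j$ are linear. The function $\mathrm{ent}$ is continuous and concave, being a sum of perspectives of the Shannon entropy. By (1), the convex program

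$$\min_{d\in\mathcal D}V(d)\quad\text{s.t.}\quad \mathrm{CE}_j(d)\le\delta_j+h\ \ (j=1,\dots,m),\quad \mathrm{ent}(d)\ge h\tag{REL}$$

is a relaxation of (ENT-R). For the version with $\mathrm{ent}\le h$, replace the last constraint by $\mathrm{CE}_j(d)-\mathrm{ent}(d)\le\delta_j$ for all $j$.

## 3 A Rounding Algorithm and Its Optimality

The algorithm first solves (REL). If the solution has too much entropy, it moves toward a policy that randomizes in few states, without raising any cross-entropy. If that policy still has too much entropy, it makes one further move along a line.

**Theorem 1.** *Fix $m\ge1$ and a rational $h\ge m-1$. Given an instance of (ENT-R) and $\xi\in(0,1)$, one can either correctly report infeasibility or find a $\xi$-feasible policy, in time polynomial in the input size and $\log(1/\xi)$. If $h>m-1$, this policy satisfies*

$$V\le R(h-m+1)\cdot\mathrm{OPT}+\xi .$$

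*Proof (sketch).* A vertex of the polytope cut out by the cross-entropy constraints has entropy at most $m$. If its entropy exceeds $h$, it lies on a segment, parameterized by $t\in[0,1]$, along which the entropy is at most $m-1+b(t)$. This limits how far we must move. Appendix A gives the full proof. ∎

In particular, with one teacher and the per-step target $0.02$ used in [1], read in nats, (ENT-R) can be solved to any accuracy once $H\ge35$.

The factor $R$ can already be seen in a single state with $m=1$ and $0<h<1$. Suppose the teacher prefers an action of cost 1 to an action of cost 0. The entropy constraint forces the student to take the free action with probability $q(h)$ or $1-q(h)$, and the KL budget caps this probability. As the cap drops below $1-q(h)$, the optimal cost jumps from $q(h)$ to $1-q(h)$. Our main result shows that, in a larger MDP, it is NP-hard to tell on which side of this jump an instance lies.

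**Theorem 2.** *Fix $m\ge1$ and a rational $h\in[0,m)$, and consider (ENT-R).*

*(i) If $h\ge m-1$ and $1\le\alpha<R(h-m+1)$, there are constants $v,\sigma>0$ for which it is NP-hard to distinguish instances with $\mathrm{OPT}\le v$ from instances in which every $\sigma$-feasible policy has $V>\alpha v+\sigma$.*

*(ii) If $h<m-1$, there is a constant $\sigma>0$ for which it is NP-hard to distinguish feasible instances from instances with no $\sigma$-feasible policy.*

*Both statements hold with two actions, costs in $\{0,1\}$, and teacher probabilities bounded below by a positive constant.*

*Proof (sketch).* Most episodes follow a path that encodes a truth assignment. The others start at a random clause, and a Markov student can keep all of them off that path only if the formula is satisfiable. This decides whether the cheap side of the jump fits the budget. Each further teacher forces one nearly fair coin toss. Appendix B gives the full proof. ∎

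The same construction has a consequence for ordinary constrained MDPs.

**Corollary 1.** *There is a constant $\eta>0$ such that the following holds for every rational $\mu\in(0,1/2)$. Consider maximizing expected reward over deterministic Markov policies in a finite-horizon MDP with one expectation constraint, where total reward and total resource use lie in $[0,1]$. It is NP-hard to achieve additive error less than $1-2\mu$, even if the budget may be exceeded by $\eta\mu/2$.*

## 4 The Practical Forward-KL Constraint

The function $F$ is a sum of perspectives of convex functions, so (ENT-F) without its entropy constraint is a convex program. One might therefore expect an analogue of Theorem 1. However, $F$ has no decomposition like (1), and even an entropy level that grows polynomially with the horizon is not enough.

**Theorem 3.** *Fix rationals $h_0>0$, $\beta\in[0,1)$ and $\varepsilon\in(0,1-\beta)$. It is NP-hard to approximate (ENT-F) with $h=h_0\lfloor H^\beta\rfloor$ within a factor $H^{1-\beta-\varepsilon}$, even if the output need only be $H^{-2}$-feasible. This holds with two actions, costs in $\{0,1\}$, and a teacher that is deterministic in one state and uniform in all others.*

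*Proof (sketch).* Against a uniform teacher, the forward KL obliges the student to keep some noise in every state. Over a long episode this noise uses almost all the entropy, so the decisions that matter are nearly deterministic. Appendix C gives the full proof. ∎

The case $\beta=0$ is that of a fixed entropy level. The teacher has the same form as the "less confident" teacher in the experiments of [1].

## 5 Related Work

Without the entropy constraint, reverse-KL control is a convex program in the occupancy measure; see Neu et al. [3] and Karabag et al. [4]. Entropy minimization over general polytopes is NP-hard [5]. Recent work on distillation studies how the direction of the KL divergence affects the student's entropy [6], whereas we prescribe the entropy and study the resulting optimization problem.

The closest results concern constrained MDPs. Ross [7] and Feinberg and Shwartz [8] showed that $m$ linear constraints require at most $m$ randomizations. The case $h\ge m$ of Theorem 1 is a short consequence of this classical fact and (1). Searching along an edge is a standard idea for reverse convex constraints [9].

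At the other extreme, Feinberg [10] and Chatterjee et al. [11] proved NP-hardness of exact constrained optimization over deterministic stationary policies. McMahan [12] later gave a fully polynomial approximation scheme for deterministic policies in finite-horizon MDPs with one constraint. His policies carry an auxiliary memory variable, and Corollary 1 shows that memory is essential to such a scheme unless P = NP. We know of no earlier approximation threshold for the range between deterministic and freely randomized policies.

Two devices in our reductions are borrowed. A path that blocks one literal of each variable appears in the multicommodity flow reduction of Even, Itai and Shamir [13]. The teachers are built with the soft Bellman recursion of Ziebart et al. [14].

## 6 Concluding Remarks

For reverse-KL budgets, the entropy constraint of [1] admits an efficient global solution down to one bit per teacher. Below that level, Theorems 1 and 2 give the exact limit for polynomial-time algorithms, assuming P ≠ NP. Theorem 3 shows that the two KL directions, which [1] analyzes in parallel, differ sharply once entropy is constrained.

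In our hard instances, the total KL budgets grow with the horizon and the entropy per step tends to zero. We do not settle the cases of bounded total KL budgets, forward KL at a fixed entropy per step, percentile clipping, or students with memory.

## Appendix A. Analysis of the Rounding Algorithm

### A.1 Lowering the Entropy

**Lemma 1.** *Let $d\in\mathcal D$ satisfy $\mathrm{ent}(d)\ge h\ge m-1$. There is $d'\in\mathcal D$ with $\mathrm{ent}(d')=h$ and $\mathrm{CE}_j(d')\le\mathrm{CE}_j(d)$ for all $j$. If $h>m-1$, it also satisfies $V(d')\le R(h-m+1)V(d)$.*

*Proof.* **Finding a vertex.** Let $d^\circ$ be a vertex minimizing $V$ over the polytope

$$\{\tilde d\in\mathcal D:\ \mathrm{CE}_j(\tilde d)\le\mathrm{CE}_j(d)\text{ for all }j\}.$$

Let $S$ be its support. For each state $x$ with $d^\circ(x)>0$, let $k_x$ be the number of its actions in $S$, and put $e=\sum_x(k_x-1)$.

Let $Z$ be the space of vectors supported on $S$ that satisfy the homogeneous flow equations. The equation of a state with $d^\circ(x)=0$ holds automatically, since no pair in $S$ starts at or leads to that state. Hence $\dim Z\ge e$.

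If $e>m$, some nonzero $z\in Z$ has $\mathrm{CE}_j(z)=0$ for all $j$. Then $d^\circ\pm tz$ lies in the polytope for small $t$, which is impossible at a vertex. Therefore

$$\mathrm{ent}(d^\circ)\le\sum_x\log k_x\le e\le m.$$

If $\mathrm{ent}(d^\circ)\le h$, some point of the segment $[d,d^\circ]$ has entropy $h$. That point meets the cross-entropy bounds and costs at most $V(d)$. This settles the case $h\ge m$ in particular.

**Choosing a line.** Now suppose $\mathrm{ent}(d^\circ)>h$. Then $h<m$ and $e=m$. Choose a nonzero $z\in Z$ with $\mathrm{CE}_j(z)=0$ for $j<m$, and choose its sign so that $\mathrm{CE}_m(z)\ge0$.

The line $d^\circ+\mathbb Rz$ meets $\mathcal D$ in a segment $d^t=(1-t)d^0+td^1$, $t\in[0,1]$, which we orient along $z$. We have $d^\circ=d^p$ for some $p\in(0,1)$. We claim that

$$\mathrm{ent}(d^t)\le m-1+b(t).\tag{2}$$

Suppose $t\le1/2$. Some coordinate $(x,a)\in S$ vanishes at $d^0$; take one in the earliest possible layer. All coordinates of $S$ in earlier layers are positive at $d^0$, so $d^0(x)>0$. Consequently $k_x\ge2$.

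Write $y=d^t(x,a)=t\,d^1(x,a)\le t$ and $\omega=d^t(x)\in(0,1]$. Separating $a$ from the other actions, state $x$ contributes at most

$$\omega\, b(y/\omega)+\log(k_x-1)\ \le\ b(y)+k_x-2\ \le\ b(t)+k_x-2$$

to the entropy. The first inequality uses the concavity of $b$ and $b(0)=0$. Every other state $x'$ contributes at most $k_{x'}-1$, and summing gives (2). For $t\ge1/2$, apply the same argument at $d^1$.

**Moving along the line.** Put $\bar q=q(h-m+1)$. Since $\mathrm{ent}(d^p)>h$, inequality (2) gives $\bar q<p<1-\bar q$. It also gives $\mathrm{ent}(d^{\bar q})\le h$. Hence $\mathrm{ent}(d^t)=h$ for some $t\in[\bar q,p]$.

For every $t\in[\bar q,p]$, the choice of $z$ gives $\mathrm{CE}_j(d^t)\le\mathrm{CE}_j(d^p)$ for all $j$. If $\bar q>0$, then nonnegativity of the costs gives

$$V(d^t)=(1-t)V(d^0)+tV(d^1)\le\frac{1-t}{1-p}\,V(d^p)\le\frac{1-\bar q}{\bar q}\,V(d).\qquad∎$$

### A.2 Proof of Theorem 1

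If (REL) is infeasible, so is (ENT-R). Otherwise let $d$ solve (REL), so that $V(d)\le\mathrm{OPT}$. If $\mathrm{ent}(d)\le h$, then $d$ is already feasible. If not, Lemma 1 gives $d'$ with the required cost, with entropy $h$, and with $D_j=\mathrm{CE}_j(d')-h\le\delta_j$.

It remains to account for finite precision. Let $\xi'$ be a working accuracy. Round the coefficients of each $\mathrm{CE}_j$ to rationals so that its values on $\mathcal D$ change by at most $\xi'$, and enlarge $\delta_j$ by $\xi'$. The ellipsoid method [15] runs in time polynomial in the input size and $\log(1/\xi')$. It either certifies infeasibility or returns a rational $d\in\mathcal D$ that violates the constraints by at most $\xi'$ and has $V(d)\le\mathrm{OPT}+\xi'$.

The points $d^\circ,d^0,d^1$ are found exactly by linear programming and linear algebra. A point of entropy $h$ is then located by bisection. If a comparison with $h$ is inconclusive at accuracy $\xi'$, we return the current point. This is valid because every point of the searched segment satisfies the cost and cross-entropy bounds.

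Since $y\log y$ is Hölder continuous on $[0,1]$, polynomially many bisection steps and polynomially many bits of $\bar q$ suffice. All resulting errors are $O((1+H\max C)\xi')$, so a choice of $\xi'$ with polynomially many bits makes them at most $\xi$. ∎

## Appendix B. Lower Bounds for (ENT-R)

We use the PCP theorem [16] in the following form. There is a rational $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from *$\eta$-unsatisfiable* ones, in which every assignment falsifies at least an $\eta$ fraction of the clauses.

### B.1 The Environment

Take a formula with $n$ variables and a rational $\mu\in(0,1)$, and put $w=1-\mu$. Every state has two actions. We call a state *idle* if its two actions have the same cost and the same transition law.

- The initial state is idle. It leads to $v_1$ with probability $w$, and to a uniformly random clause with probability $\mu$.
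- Each clause is a binary decision tree in layers 1 and 2. Its four outcomes lead to the states of its three literals, with one literal repeated.
- For $i\le n$, state $v_i$ is in layer $2i+1$. Its actions lead to the two literal states of variable $i$, in layer $2i+2$.
- At a literal state of variable $i$, the action *continue* leads to $v_{i+1}$, and the action *leave* leads to a state called *bad*.
- The states *good* $:=v_{n+1}$ and *bad* are in layer $2n+3$. Both lead to a common chain of idle states, the *tail*, which may be empty. The episode then ends.

Any arc that skips layers is subdivided by its own idle states. The cost is 1 at *bad* and 0 elsewhere. There are $L=2n+4$ layers before the tail, and we write $\mathrm{ent}_L$ for their contribution to the entropy.

For a Markov policy, let $r(x)$ be the probability of reaching *good* from $x$. Put $r=r(x_0)$ and $r_1=r(v_1)$, so that $V=1-r$.

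**Lemma 2.**

*(a) Every Markov policy has $\mathrm{ent}_L\ge w\,b(r_1)$ and $V\ge w(1-r_1)$.*

*(b) If the formula is $\eta$-unsatisfiable, every Markov policy has $r\ge(w+\mu\eta)\,r_1$.*

*(c) If the formula is satisfiable, then for each $y\in[0,1]$ some Markov policy has $r=w(1-y)$ and $\mathrm{ent}_L=w\,b(y)$. For $y=0$ it can be taken deterministic.*

*Proof.* (a) Condition on the first transition leading toward $v_1$, which has probability $w$. All later transitions are deterministic. By the chain rule, the expected sum of action entropies from $v_1$ through layer $L-1$ is the entropy of the action sequence. This sequence determines whether *good* is reached, so its entropy is at least $b(r_1)$. The conditional cost is $1-r_1$. All other contributions to entropy and cost are nonnegative.

(b) Every path from $v_1$ to *good* passes through $v_i$, so the Markov property gives $r(v_i)\ge r_1$. Thus at least one literal $\ell$ of variable $i$ has $r(\ell)\ge r_1$. Declare one such literal false for each $i$. This assignment falsifies at least an $\eta$ fraction of the clauses. A falsified clause leads only to false literals, so it reaches *good* with probability at least $r_1$.

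(c) Fix a satisfying assignment. Each $v_i$ selects its false literal, and each clause selects a true literal. False literals continue and true literals leave. Idle states act deterministically. Finally, let the false literal of the first variable leave with probability $y$. That state is visited with probability exactly $w$. ∎

### B.2 Constructing the Teachers

**Lemma 3.** *In a two-action MDP, let $f(x,a)$ be a function whose layerwise maxima of $|f|$ sum to at most $K$, and put $G=\sum_{x,a}d(x,a)f(x,a)$. There are a teacher $\pi_T$, with all probabilities at least $2^{-2K-1}$, and a number $U_0$ such that every student satisfies*

$$D_{KL}(\mathbb P_\pi\,\|\,\mathbb P_{\pi_T})=G-U_0-\mathrm{ent}.$$

*Proof.* Set $U=0$ after the last layer, and define backward in time

$$Q(x,a)=f(x,a)+\sum_{x'}P(x'|x,a)U(x'),\qquad U(x)=-\log\sum_a2^{-Q(x,a)}.$$

Let $\pi_T(a|x)=2^{U(x)-Q(x,a)}$ and $U_0=U(x_0)$. The cross-entropy telescopes:

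$$\mathbb E_\pi\sum_t\big[f(x_t,a_t)+U(x_{t+1})-U(x_t)\big]=G-U_0 .$$

The identity now follows from (1).

Let $K_t\le K$ be the sum of the layerwise maxima from layer $t$ onward. By backward induction, for $x$ in layer $t$, both $Q(x,a)+H-t-1$ and $U(x)+H-t$ lie in $[-K_t,K_t]$. Hence $U(x)-Q(x,a)\ge-2K-1$. ∎

### B.3 Proof of Theorem 2

**Constants.** Let $k=\lfloor h\rfloor$ and $s=h-k\in[0,1)$. In case (i), $k=m-1$. In case (ii), $k\le m-2$, and we set $\alpha=1$. In both cases $\alpha<R(s)$.

For $w\in(s,1)$, put

$$B=w\big(1-q(s/w)\big),\qquad v=1-B>0.$$

As $w\to1$, we have $B/v\to R(s)$. Fix a rational $w$ with $B>\alpha v$, and let $\mu=1-w$.

Write $q_\tau=q((s+\tau)/w)$. Fix $\tau\in(0,w-s)$ so small that

$$(w+\mu\eta)(1-q_\tau)>B+\tau,\qquad w(1-q_\tau)>\alpha v+\tau.\tag{3}$$

This is possible by continuity, since both inequalities are strict at $\tau=0$.

Finally, choose a large integer $\Lambda$ and then a small $\sigma>0$ such that

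$$4\sigma(1+\Lambda k)\le\tau,\qquad k\big(1-b(p)\big)\le\frac\tau2\quad\text{whenever }\ \Big|p-\frac12\Big|\le\frac2\Lambda+4k\sigma.\tag{4}$$

None of these constants depends on the formula.

**The instance.** Use the environment of B.1 with a tail of $k$ states. Let $p_j$ be the probability that the student takes the first action at the $j$th tail state. Define

$$G_j=p_j-\tfrac12\quad(j\le k),\qquad G_{k+1}=r-B-\Lambda\sum_{j\le k}\big(p_j-\tfrac12\big).$$

In case (ii), also define $G_j=V-v$ for $k+2\le j\le m$. Each $G_j$ has the form required by Lemma 3 with a constant $K$, once its additive constant is charged at $x_0$. Let $\pi_j$ and $U_{0,j}$ be the resulting teacher and number.

Round the teachers to rationals, changing each log-probability by at most $\sigma/(2H)$. This changes each $D_j$ by at most $\sigma/2$. Choose a rational $\delta_j$ within $\sigma/2$ of $\sigma-U_{0,j}-h$. These computations take polynomial time. Lemma 3 then gives

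$$G_j\le0\ \text{ and }\ \mathrm{ent}=h\quad\Longrightarrow\quad D_j\le\delta_j,\tag{5}$$

$$D_j\le\delta_j+\sigma\ \text{ and }\ \mathrm{ent}\le h+\sigma\quad\Longrightarrow\quad G_j\le4\sigma.\tag{6}$$

**Satisfiable formulas.** Apply Lemma 2(c) with $y=q(s/w)$, and set every $p_j=1/2$. Then $r=B$, $V=v$ and $\mathrm{ent}=s+k=h$. All $G_j$ vanish, so the policy is feasible by (5). In particular, a negative $\delta_j$ would already certify unsatisfiability, so we may assume that all budgets are nonnegative.

**$\eta$-unsatisfiable formulas.** Take any $\sigma$-feasible policy. By (6), $G_j\le4\sigma$ for all $j$. The bounds on $G_1,\dots,G_{k+1}$ give

$$r\le B+4\sigma(1+\Lambda k)\le B+\tau.\tag{7}$$

The bound on $G_{k+1}$ also gives $\Lambda\sum_{j\le k}(\frac12-p_j)\le B+4\sigma\le2$. Each term of this sum is at least $-4\sigma$, so $|p_j-\frac12|\le2/\Lambda+4k\sigma$ for every $j\le k$.

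By (4), the tail therefore has entropy at least $k-\tau/2$. Lemma 2(a) yields

$$w\,b(r_1)\le\mathrm{ent}_L\le h+\sigma-k+\tau/2\le s+\tau .$$

Thus either $r_1\le q_\tau$ or $r_1\ge1-q_\tau$. In the second case, Lemma 2(b) and (3) give $r>B+\tau$, contradicting (7). So $r_1\le q_\tau$, and Lemma 2(a) and (3) give

$$V\ge w(1-q_\tau)>\alpha v+\tau.$$

Since $\tau\ge\sigma$, this proves (i). In case (ii), it contradicts $V-v=G_{k+2}\le4\sigma\le\tau$, so no $\sigma$-feasible policy exists. ∎

### B.4 Proof of Corollary 1

Use the environment of B.1 with no tail. Let reward and resource use both be the indicator of reaching *good*, and let the budget be $1-\mu$.

If the formula is satisfiable, Lemma 2(c) gives a feasible deterministic policy with reward $1-\mu$. Suppose instead that it is $\eta$-unsatisfiable. A deterministic policy has $r_1\in\{0,1\}$. If $r_1=1$, it exceeds the budget by at least $\mu\eta$, by Lemma 2(b). If $r_1=0$, its reward is at most $\mu$, by Lemma 2(a). ∎

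## Appendix C. Lower Bound for (ENT-F)

We prove Theorem 3. Asymptotic notation refers to $n\to\infty$ with $h_0,\beta,\varepsilon$ fixed, and is uniform over formulas and policies. Formulas with boundedly many variables can be decided directly.

**The instance.** Fix an integer $\ell>3/\varepsilon$, and set

$$H=L^\ell,\qquad h=h_0\lfloor H^\beta\rfloor,\qquad \mu=L^3h/H=o(1).$$

Use the environment of B.1 with a tail of $H-L$ states. Its size is polynomial in that of the formula. The teacher is deterministic at *bad* and uniform elsewhere.

At a state other than *bad*, let $y\le1/2$ be the student's smaller action probability. Its entropy there is $b(y)$, and its forward KL is

$$\kappa(y)=-\log\big(2\sqrt{y(1-y)}\big).$$

The expected number of visits to such states is $W=H-1+r$. Put

$$B=w+\mu\eta/2,\qquad W^*=H-1+B,\qquad y_0=q(h/W^*).$$

Choose a rational $\delta$ with $0\le\delta-W^*\kappa(y_0)\le H^{-2}$.

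**A supporting line.** With $u=\ln((1-y)/y)$, we have $b'(y)=u/\ln2$ and $\kappa'(y)=-\sinh(u)/\ln2$. Let $u_0$ correspond to $y_0$, and set $\lambda=u_0/\sinh u_0\le1$. Since $u/\sinh u$ decreases in $u$, the function $b+\lambda\kappa$ decreases on $(0,y_0]$ and increases on $[y_0,1/2]$. Therefore

$$b(y)+\lambda\kappa(y)\ \ge\ \psi:=b(y_0)+\lambda\kappa(y_0)\qquad\text{for all }y.\tag{8}$$

We use the standard bounds $2\min(y,1-y)\le b(y)\le2\sqrt{y(1-y)}$. They give $y_0\le h/W^*=o(1)$ and $\kappa(y_0)\le\log(W^*/h)=O(\log H)$. Once $y_0\le1/4$, we also have

$$\lambda=\frac{2y_0(1-y_0)u_0}{1-2y_0}\le4y_0\ln\frac1{y_0}\le4\,b(y_0).$$

Consequently,

$$\frac hH\le\psi=O\Big(\frac{h\log H}{H}\Big),\qquad Ly_0\le L\psi=o(\mu).\tag{9}$$

**Satisfiable formulas.** Take the deterministic policy of Lemma 2(c), and let it follow the teacher at *bad*. At every other state, flip its action with probability $y_0$. A union bound over the first $L$ layers gives $|r-w|\le Ly_0=o(\mu)$. Hence, for large $n$,

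$$V\le2\mu,\qquad 0\le W^*-W=B-r\le1.$$

It follows that $F=W\kappa(y_0)\le\delta$ and $h-b(y_0)\le\mathrm{ent}\le h$. Now raise the flip probability at the last tail state toward $1/2$ until $\mathrm{ent}=h$. This is possible because $b(y_0)\le1/2$. It leaves $V$ unchanged and does not increase $F$. Thus $\mathrm{OPT}\le2\mu$.

**$\eta$-unsatisfiable formulas.** Since $\lambda\le1$, every $H^{-2}$-feasible policy satisfies

$$\mathrm{ent}+\lambda F\le W^*\psi+3H^{-2}.\tag{10}$$

Applying (8) at all states other than *bad* bounds the left side of (10) below by $W\psi$. By (9),

$$r\le B+\frac{3}{hH}=w+\frac{\mu\eta}2+o(\mu).\tag{11}$$

Applying (8) only on the tail bounds the left side of (10) below by $\mathrm{ent}_L+(H-L)\psi$. Since $W^*\le H$, Lemma 2(a) gives

$$w\,b(r_1)\le\mathrm{ent}_L\le L\psi+3H^{-2}=o(\mu).$$

So $\min(r_1,1-r_1)=o(\mu)$. If $r_1\ge1/2$, Lemma 2(b) gives $r\ge w+\mu\eta-o(\mu)$, contradicting (11). Hence $r_1=o(\mu)$, and $V\ge w(1-r_1)>1/2$.

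The costs in the two cases differ by a factor greater than

$$\frac1{4\mu}\ \ge\ \frac{H^{1-\beta-3/\ell}}{4h_0}\ \ge\ H^{1-\beta-\varepsilon}$$

for all large $n$. An algorithm achieving this factor would therefore distinguish satisfiable formulas from $\eta$-unsatisfiable ones. ∎
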